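\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E\,}
\renewcommand{\P}{\mathbf P}
\newcommand{\e}{\mathrm e}
\newcommand{\D}{\mathfrak D}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Kolmogorov's theorem for Borel sets]
{Kolmogorov's second uniform limit theorem in the L\'evy--Prokhorov metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a sum of independent random vectors in $\R^d$, each of which has norm greater than $\tau$ with probability at most $p$. The known bound for its L\'evy--Prokhorov distance from the infinitely divisible laws contains a term which grows with the number of summands. We replace this term by one that depends only on $p$ and on the size of the largest summand. If the expected number of summands of norm greater than $1$ is at most one, then for small $p$ and $\tau$ the distance is at most
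$c_d\big(p\log\frac1p\big/\log\log\frac1p+\tau\log\frac1\tau\big)$,
and the order in $p$ is optimal. For summands whose norms are stochastically dominated by $t\zeta$, the distance tends to zero as $t\to0$, uniformly over all such sums, if and only if $\zeta$ has a finite $\log/\log\log$ moment. For integer summands which are bounded by a large number $M$ and are nonzero with probability at most $p$, the worst-case error of compound Poisson approximation in total variation has order $\min\{1,p\log M/\log\log M\}$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that
\[
\xi_1,\dots,\xi_n\in\R^1
\]
are \emph{independent} random variables with arbitrary distributions, and put $S:=\xi_1+\dots+\xi_n$. Let $\tau\ge0$ and $p\in(0,1]$ be such that
\begin{equation}\label{p}
p_i:=\P[|\xi_i|>\tau]\le p,\qquad i=1,\dots,n.
\end{equation}
The problem below is invariant under shifts, so each summand may first be centered in the way that makes $p_i$ smallest. Throughout, $c$ denotes positive absolute constants, and $c_d,\varepsilon_d$ denote positive constants depending only on the dimension. Their values may change from line to line.

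Kolmogorov's second uniform limit theorem~\cite{K56} asserts that, whatever $n$ is, $S$ is close in the L\'evy metric $L$ to the class $\D$ of infinitely divisible random variables as soon as $p$ and $\tau$ are small. The rate was improved in~\cite{K63,IP}, and its correct order was found by Zaitsev and Arak~\cite{ZA}:
\begin{equation}\label{levy}
\inf_{\eta\in\D}L(S,\eta)\le c\cdot\big(p+\tau(|\log\tau|+1)\big).
\end{equation}
The monograph~\cite{AZ} gives a full account.

The L\'evy metric tests only half-lines. To test all Borel sets $B$, write $B^\lambda:=\{x:\dist(x,B)<\lambda\}$ and
\[
\pi_\lambda(\xi,\xi'):=\sup_B\max\big\{\P[\xi\in B]-\P[\xi'\in B^\lambda],\ \P[\xi'\in B]-\P[\xi\in B^\lambda]\big\}.
\]
The L\'evy--Prokhorov metric is
\[
\pi(\xi,\xi'):=\inf\{\lambda>0:\pi_\lambda(\xi,\xi')\le\lambda\}.
\]
By Strassen's theorem, these quantities describe how well $\xi$ and $\xi'$ can be coupled. The counterpart of~\eqref{levy} proved in~\cite{ZA} is
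\begin{equation}\label{prokh}
\inf_{\eta\in\D}\pi(S,\eta)\le c\cdot\big(p+\tau(|\log\tau|+1)\big)+\sum_{i=1}^np_i^2.
\end{equation}
Because of its last term, \eqref{prokh} is not uniform in $n$: it says nothing once there are $p^{-2}$ summands with $p_i=p$. That term cannot simply be deleted.

We determine what can stand in its place. For instance, suppose that the sum is normalized so that $\sum_i\P[|\xi_i|>1]\le1$. We show that then, for small $p$,
\[
\inf_{\eta\in\D}\pi(S,\eta)\le c\cdot\Big(p\,\frac{\log(1/p)}{\log\log(1/p)}+\tau(|\log\tau|+1)\Big),
\]
and that the first term is of the correct order. Thus, for normalized sums, passing from half-lines to all Borel sets costs exactly the factor $\log(1/p)/\log\log(1/p)$ in the term $p$.

\section{Higher dimensions and total variation}

From now on $\xi_1,\dots,\xi_n\in\R^d$, the symbol $|\cdot|$ stands for the Euclidean norm, and $\D_d$ is the class of infinitely divisible random vectors in $\R^d$. All other definitions are unchanged. Zaitsev~\cite{Z89} proved that for all $\lambda>0$,
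\begin{equation}\label{zaitsev}
\inf_{\eta\in\D_d}\pi_\lambda(S,\eta)\le c_d\cdot\big(p+\exp(-\varepsilon_d\lambda/\tau)\big)+\sum_{i=1}^np_i^2.
\end{equation}
G\"otze, Zaitsev and Zaporozhets~\cite{GZZ} showed that the last term disappears if Borel sets are replaced by convex polyhedra with $m$ faces, with constants depending on $m$ only; see also~\cite{GZ}. Their paper is our starting point. We keep all Borel sets and ask which property of the \emph{summands} is responsible for the term $\sum p_i^2$.

For lattice summands and $\tau=0$, this is a classical question about the distance
\[
\tv(\xi,\xi'):=\sup_B|\P[\xi\in B]-\P[\xi'\in B]|.
\]
Let $e(\xi)$ denote the sum of a Poisson number, with mean $1$, of independent copies of $\xi$. Different vectors of the form $e(\cdot)$ are always taken independent. Le Cam~\cite{LC60} proved that
\[
\tv\Big(S,\sum_ie(\xi_i)\Big)\le\sum_ip_i^2,
\]
and that the bound $cp$ holds for Bernoulli summands. The latter bound extends to the case where all $\xi_i$ have the same conditional law given $\xi_i\ne0$. For different conditional laws, refinements have been obtained by Stein's method~\cite{BCL}, by Kerstan's method~\cite{R99,R17} and by information functionals~\cite{BJKM}. For arbitrary summands with values in $\{0,\dots,M\}$, the estimate of~\cite{R99} gives the order $pM$. We will see that the true order is $p\log M/\log\log M$.

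\section{Main results}

Define the nondecreasing function
\[
\Lambda(x):=\frac{\log x}{\log\log x}\quad\text{for }x\ge\e^{\e},\qquad\Lambda(x):=\e\quad\text{for }0\le x\le\e^{\e}.
\]
We measure the size of the largest summand by any $R\in(0,\infty)$ such that
\begin{equation}\label{R}
\sum_{i=1}^n\P[|\xi_i|>R]\le1.
\end{equation}
Such a number always exists. As in~\cite{Z89,GZZ}, the approximating vector is
\[
\eta_0:=\sum_{i=1}^n\big[a_i+e(\xi_i-a_i)\big]\in\D_d,\qquad a_i:=\E\big[\xi_i\,\big|\,|\xi_i|\le\tau\big],
\]
with $a_i:=0$ if $p_i=1$. For $\tau=0$, the expression $\exp(-\varepsilon_d\lambda/\tau)$ is read as $0$.

\begin{theorem}\label{upper}
Let $\xi_1,\dots,\xi_n\in\R^d$ be independent and satisfy~\eqref{p} and~\eqref{R}. Then for all $\lambda>0$,
\begin{equation}\label{main1}
\pi_\lambda(S,\eta_0)\le c\,d\,p\,\Lambda(R/\lambda)+c_d\exp(-\varepsilon_d\lambda/\tau).
\end{equation}
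More generally, let $\zeta\ge0$ be a random variable with $\P[|\xi_i|>r]\le\P[\zeta>r]$ for all $i$ and all $r\ge\tau$. Then
\begin{equation}\label{main2}
\pi_\lambda(S,\eta_0)\le c\,d\,\E\Big[\Lambda\Big(\frac{\min(\zeta,R)}\lambda\Big);\ \zeta>\tau\Big]+c_d\exp(-\varepsilon_d\lambda/\tau).
\end{equation}
\end{theorem}

When $R/\lambda$ is large enough, the first term in~\eqref{main1} is optimal in $p$, $R/\lambda$ and $d$ simultaneously, even if any infinitely divisible approximation is allowed.

\begin{theorem}\label{lower}
For every $d$ there is a number $M_d$ with the following property. For all $M\ge M_d$ and $p\in(0,1]$ there exist $n$ and independent $\xi_1,\dots,\xi_n\in\Z^d$ such that $\P[\xi_i\ne0]\le p$, $|\xi_i|\le M$ and
\[
\inf_{\eta\in\D_d}\pi_{1/100}(S,\eta)\ge c\cdot\min\{1,\ d\,p\,\Lambda(M)\}.
\]
\end{theorem}

These two theorems give the results announced above.

\begin{corollary}\label{corLP}
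Under the conditions of Theorem~$\ref{upper}$,
\[
\pi(S,\eta_0)\le c_d\cdot\big(p\,\Lambda(R/p)+\tau(|\log\tau|+1)\big).
\]
Conversely, if $R\ge1$ and $p\le\varepsilon_d$, then there exist independent summands with $\P[\xi_i\ne0]\le p$ and $|\xi_i|\le R$ for which
\[
\inf_{\eta\in\D_d}\pi(S,\eta)\ge c\cdot\min\{1,\ p\,\Lambda(R/p)\}.
\]
\end{corollary}

\begin{corollary}\label{corTV}
If $\xi_1,\dots,\xi_n\in\Z^d$ are independent, $\P[\xi_i\ne0]\le p$ and $|\xi_i|\le M$, then
\[
\tv\Big(S,\sum_{i=1}^ne(\xi_i)\Big)\le c\cdot\min\{1,\ d\,p\,\Lambda(M)\}.
\]
For $M\ge M_d$ this bound is optimal up to an absolute constant, also among all infinitely divisible approximations.
\end{corollary}

Next we consider families of summands with a common tail bound. Given a finite random variable $\zeta\ge0$ and $t>0$, let
\[
\psi_d(t):=\sup\,\inf_{\eta\in\D_d}\pi(S,\eta).
\]
Here the supremum is over all $n$ and all independent $\xi_1,\dots,\xi_n\in\R^d$ such that $\P[|\xi_i|>r]\le\P[t\zeta>r]$ for all $i$ and $r\ge0$. By Kolmogorov's theorem, the analogous quantity for the L\'evy metric tends to zero with $t$ for every $\zeta$. For Borel sets there is a sharp criterion.

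\begin{theorem}\label{criterion}
If $\E\Lambda(\zeta)<\infty$, then $\psi_d(t)\to0$ as $t\to0$. If $\E\Lambda(\zeta)=\infty$, then $\psi_d(t)\ge c$ for all $t>0$.
\end{theorem}

\begin{remark}
To our knowledge, all these statements are new already for $d=1$. Since~\eqref{main1} involves $R$, it does not contain the polyhedral bounds of~\cite{GZZ}. Theorem~\ref{lower} shows that for Borel sets this dependence is unavoidable. We make no attempt to optimize the constants $c_d,\varepsilon_d$ in the exponential term.
\end{remark}

The proof of Theorem~\ref{upper} has two parts. First we split $S$, up to an error of order $\tau$, into a Gaussian vector and an independent sum of rare jumps. The rare jumps are then handled by the following proposition, which is the core of the paper.

\begin{proposition}\label{prop}
Let $\beta_1,\dots,\beta_n\in\R^d$ be independent. Assume that $\sum_i\P[|\beta_i|>R]\le1$ and that $\P[|\beta_i|>r]\le\P[\zeta>r]$ for all $i$ and $r\ge0$. Let $U$ be independent of everything else and uniformly distributed on the cube $[-w/2,w/2]^d$, whose diameter is $\ell:=w\sqrt d$. Then
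\[
\tv\Big(U+\sum_{i=1}^n\beta_i,\ U+\sum_{i=1}^ne(\beta_i)\Big)\le c\,d\,\E\Big[\Lambda\Big(\frac{\min(\zeta,R)}\ell\Big);\ \zeta>0\Big].
\]
\end{proposition}

The idea is as follows. The two sums differ because the second one may use the same index $i$ twice. A test function can notice this only if the sum carries information about the $i$-th summand. We bound the contribution of each index by an entropy increment plus a martingale variance, and both telescope. We also interpolate in such a way that a Poisson part is present from the start. This makes the total entropy increment independent of $n$.

The use of information to bound the bias of a data-dependent statistic goes back to Russo and Zou~\cite{RZ}. The interpretation of entropy increments of a random walk as information is familiar from Kaimanovich and Vershik~\cite{KV}.

Proposition~\ref{prop} is proved in Section~\ref{secprop}, and the lower bounds in Section~\ref{seclower}.

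\section{Remark on the Gaussian component}

We will use the following elementary properties of $\pi_\lambda$:
\begin{gather*}
\pi_{\lambda+\lambda'}(\xi,\xi'')\le\pi_\lambda(\xi,\xi')+\pi_{\lambda'}(\xi',\xi''),\qquad
\pi_\lambda(\xi,\xi')\le\P[|\xi-\xi'|\ge\lambda],\\
\min\{\lambda,\pi_\lambda\}\le\pi\le\max\{\lambda,\pi_\lambda\}.
\end{gather*}
Also, $\pi_\lambda$ does not increase when the same independent vector is added to both arguments. The next result is due to Zaitsev~\cite{Z87}; in this form it is stated in~\cite[Lemmas 5 and 6]{GZ}.

\begin{lemma}\label{gauss}
Let $\xi\in\R^d$ be either a sum of independent centered vectors of norm at most $\tau$, or an infinitely divisible vector whose L\'evy measure is concentrated on $\{|x|\le\tau\}$. Let $\xi'$ be Gaussian with the same mean and covariance. Then for all $\lambda>0$,
\[
\pi_\lambda(\xi,\xi')\le c_d\exp(-\varepsilon_d\lambda/\tau).
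\]
\end{lemma}

Represent the summands as $\xi_i=(1-\alpha_i)X_i+\alpha_iY_i$, where all $\alpha_i,X_i,Y_i$ are independent, $\alpha_i$ is Bernoulli with mean $p_i$, $|X_i|\le\tau<|Y_i|$ and $\E X_i=a_i$. Let $C_i$ be the covariance matrix of $X_i$, so that $\tr C_i\le\tau^2$. Put
\[
a:=\sum_ia_i,\qquad\beta_i:=\alpha_i(Y_i-a_i),\qquad J:=\sum_i\beta_i,\qquad C:=\sum_i(1-p_i)C_i.
\]
For a positive semidefinite matrix $V$, let $\Gamma_V$ denote a centered Gaussian vector with covariance $V$.

The following lemma is a non-asymptotic L\'evy--It\^o decomposition. With an additional term $c_dp$, it follows from results of Zaitsev; see~\cite[Lemmas 2 and 5]{GZ}. We remove that term in order to obtain the optimal factor $d$ in~\eqref{main1}.

\begin{lemma}\label{ito}
If $\Gamma_C$ is independent of $J$, then for all $\lambda>0$,
\[
\pi_\lambda(S,\ a+\Gamma_C+J)\le c_d\exp(-\varepsilon_d\lambda/\tau).
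\]
\end{lemma}

\begin{proof}
We may assume that $\tau>0$. Given all $\alpha_i$ and $Y_i$, the vector $S-a-J$ is a sum of independent centered vectors of norm at most $2\tau$, with covariance $V:=\sum_i(1-\alpha_i)C_i$. We apply Lemma~\ref{gauss} conditionally. It then suffices to show that for every $u>0$,
\begin{equation}\label{cov}
\E\pi_{21d\tau u}(\Gamma_V,\Gamma_C)\le(2d^2+6)\e^{-u},
\end{equation}
where the distance is computed for fixed $V$ and the expectation is over $V$.

Put $\rho:=\tau\sqrt u$ and $W:=C+\rho^2I$. Work in an orthonormal basis in which $W$ is diagonal, with entries $s_k\ge\rho^2$. The symmetric matrix $B$ with entries $B_{kl}:=(V-C)_{kl}/(s_k+s_l)$ solves the Lyapunov equation $BW+WB=V-C$. Hence
\[
(I+B)W(I+B)=V+\rho^2I+BWB.
\]
So $(I+B)\Gamma_W$ is distributed as $\Gamma_V$ plus an independent Gaussian vector. Consequently, $\Gamma_V$ and $\Gamma_C$ can be coupled so that their difference is a sum of three centered Gaussian vectors, with covariances $\rho^2I$, $BWB$ and $\rho^2I+BWB$.

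The entry $(V-C)_{kl}=\sum_i(p_i-\alpha_i)(C_i)_{kl}$ is a sum of independent centered terms bounded by $\tau^2$. Its variance is at most
\[
\sum_i(1-p_i)(C_i)_{kk}(C_i)_{ll}\le\tau^2s_k.
\]
By Bernstein's inequality, outside an event of probability $2d^2\e^{-u}$ we have, for all $k,l$,
\[
|(V-C)_{kl}|\le\tau\sqrt{2s_ku}+\tau^2u\le3\rho\sqrt{s_k}.
\]
In that case $\tr BWB\le\sum_{k,l}(V-C)_{kl}^2/s_k\le9d^2\rho^2$, so all three covariances have trace at most $10d^2\rho^2$.

Finally, $\P[|\Gamma_A|\ge x]\le2\exp(-x^2/(4\tr A))$ for any $A$. Hence each of the three vectors has norm less than $7d\rho\sqrt u=7d\tau u$ with probability at least $1-2\e^{-u}$. This proves~\eqref{cov}.
\end{proof}

\section{Proof of Theorem~\ref{upper} and the corollaries}

\begin{proof}[Proof of Theorem~$\ref{upper}$]
The vector $\eta_0$ is distributed as $a+\Pi_0+\Pi$, where
\[
\Pi_0:=\sum_ie\big((1-\alpha_i)(X_i-a_i)\big),\qquad\Pi:=\sum_ie(\beta_i).
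\]
Here $\Pi_0$ is centered, has covariance $C$, and has L\'evy measure concentrated on $\{|x|\le2\tau\}$. By Lemmas~\ref{gauss} and~\ref{ito},
\[
\pi_\lambda(S,\eta_0)\le\pi_{\lambda/3}(J,\Pi)+c_d\exp(-\varepsilon_d\lambda/\tau).
\]
Take $U$ as in Proposition~\ref{prop} with $\ell=\lambda/4$. Since $|U|<\lambda/6$, we have
\[
\pi_{\lambda/3}(J,\Pi)\le\tv(J+U,\Pi+U).
\]
Moreover, $|\beta_i|\le2|\xi_i|\mathbf 1\{|\xi_i|>\tau\}$. So the proposition applies with $2\zeta\mathbf 1\{\zeta>\tau\}$ and $2R$ in place of $\zeta$ and $R$. As $\Lambda(8x)\le c\Lambda(x)$, this gives~\eqref{main2}. To obtain~\eqref{main1}, choose $\zeta$ with $\P[\zeta>r]=\max_i\P[|\xi_i|>r]$.
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{corLP}$]
For the upper bound, use~\eqref{main1} with
\[
\lambda=p+\varepsilon_d^{-1}\tau(|\log\tau|+1).
\]

For the lower bound, put $h:=\min\{1,p\Lambda(R/p)\}$ and $M:=R/h$. If $R\ge1/p$, then $M\ge R\ge\sqrt{R/p}$. If $1\le R<1/p$ and $p$ is small, then $h\le\sqrt p$, and again $M\ge\sqrt{R/p}$. Thus for $p\le\varepsilon_d$ we have $M\ge M_d$ and $\Lambda(M)\ge\Lambda(R/p)/2$. Multiply the summands from Theorem~\ref{lower} by $h$. Their sum satisfies $\pi_{h/100}(S,\eta)\ge ch$, and hence $\pi(S,\eta)\ge ch$, for all $\eta\in\D_d$.
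\end{proof}

\begin{proof}[Proof of Corollary~$\ref{corTV}$]
Apply Proposition~\ref{prop} with $\beta_i=\xi_i$, $R=M$, $w=1$ and $\P[\zeta=M]=1-\P[\zeta=0]=p$. Adding this $U$ does not change the total variation distance between vectors in $\Z^d$. Optimality follows from Theorem~\ref{lower}, since $\pi_\lambda\le\tv$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{secprop}

For probability densities on $\R^d$, write
\[
h(m):=-\int m\log m,\qquad\mathcal K(m\,\|\,m'):=\int m\log(m/m').
\]
The entropy $h(Z)$ of a random vector is that of its density. We begin with two lemmas. The first is the source of the iterated logarithm in $\Lambda$.

\begin{lemma}\label{young}
Let $m,m_*$ be probability densities, let $\theta\ge4$ and $0<k\le\e^{-\theta}$, and put $\bar m:=(1-k)m+km_*$. Then for every Borel function with $|\varphi|\le1$,
\[
\Big|\int\varphi\cdot(m_*-m)\Big|\le\frac2\theta\,\mathcal K(m_*\,\|\,\bar m)+\theta\e^\theta\int\varphi^2m.
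\]
\end{lemma}

\begin{proof}
Put $\Phi:=m_*\log(m_*/\bar m)-m_*+\bar m$. Then $\int\Phi=\mathcal K(m_*\,\|\,\bar m)$, and $\Phi\ge(\sqrt{m_*}-\sqrt{\bar m})^2$ because $\log x\ge2(1-x^{-1/2})$.

At points where $m_*\ge\e^\theta m$, we have $\bar m\le2\e^{-\theta}m_*$. Hence
\[
\Phi\ge(\theta-\log2-1)m_*\ge\theta m_*/2,
\]
and so $|m_*-m|\le2\Phi/\theta$.

At the remaining points, $m_*$ and $\bar m$ are at most $\e^\theta m$, and $m_*-\bar m=(1-k)(m_*-m)$. Hence $\Phi\ge(m_*-m)^2/(8\e^\theta m)$, and
\[
|\varphi|\,|m_*-m|\le\frac{(m_*-m)^2}{4\theta\e^\theta m}+\theta\e^\theta\varphi^2m\le\frac{2\Phi}\theta+\theta\e^\theta\varphi^2m.
\]
It remains to integrate.
\end{proof}

\begin{lemma}\label{entropy}
Let $\nu$ be a finite measure on $\{|y|\le r\}$, where $r\ge w$. Put $V:=\int yy^{\mathsf T}\nu(dy)$, and let $0<s\le1$. Let $Z_0$ be the sum of $U$ and an independent compound Poisson vector with L\'evy measure $s\nu$. If $Z$ has a density and its covariance matrix is at most $V+w^2I$, then
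\[
h(Z)-h(Z_0)\le\frac d2\log\frac1s+d\log\frac{cr\sqrt d}w.
\]
\end{lemma}

\begin{proof}
We bound the density of $Z_0$ by Esseen's argument. Put $\rho:=r\sqrt d$ and $Q:=[-1/\rho,1/\rho]^d$. The nonnegative function
\[
\prod_{k=1}^d\Big(\frac{\sin(x_k/2\rho)}{x_k/2\rho}\Big)^2=\rho^d\int_Q\e^{\mathrm i\langle t,x\rangle}\prod_{k=1}^d(1-\rho|t_k|)\,dt
\]
is at least $2^{-d}$ on $[-w/2,w/2]^d$. For $t\in Q$ and $|y|\le r$ we have $|\langle t,y\rangle|\le1$, so $1-\cos\langle t,y\rangle\ge\langle t,y\rangle^2/3$. Also $\rho^2|t|^2\le d$ on $Q$. Therefore the density of $Z_0$ is everywhere at most
\[
\Big(\frac{2\rho}w\Big)^d\int_Q\e^{-s\langle Vt,t\rangle/3}\,dt\le\Big(\frac{c\rho}w\Big)^d\det(sV+\rho^2I)^{-1/2}.
\]
It follows that
\[
h(Z_0)\ge\tfrac12\log\det(sV+\rho^2I)-d\log(c\rho/w).
\]
Since the Gaussian law maximizes entropy for a given covariance,
\[
h(Z)\le\tfrac12\log\det(V+\rho^2I)+cd.
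\]
Finally, $\det(V+\rho^2I)\le s^{-d}\det(sV+\rho^2I)$.
\end{proof}

\begin{proof}[Proof of Proposition~$\ref{prop}$]
Let $\nu_i$ be the law of $\beta_i$ restricted to $\R^d\setminus\{0\}$, and let $\nu:=\sum_i\nu_i$. Put $r_{-1}:=0$ and, for $j\ge0$,
\begin{gather*}
r_j:=\ell\exp(2^j),\qquad A_j:=\{y:r_{j-1}<|y|\le\min(r_j,R)\},\\
q_j:=\P[\min(\zeta,R)>r_{j-1}],\qquad b_j:=d\,2^j/(j+1).
\end{gather*}
Only finitely many $q_j$ are nonzero, and $\sum_{l\ge j}\nu_i(A_l)\le q_j$ for all $i,j$. Since $b_0+\dots+b_j\le cb_j\le cd\Lambda(r_{j-1}/\ell)$, it suffices to bound the distance by $c\sum_jq_jb_j$. In doing so we may assume that
\begin{equation}\label{small}
q_jb_j\le c_0\quad\text{for all }j,
\end{equation}
where $c_0\le1/2$ is a small absolute constant. In particular, the total mass $\|\nu_i\|$ is at most $q_0\le1/2$.

\emph{Step 1: interpolation.} For a finite measure $\kappa$ put $D_\kappa:=\kappa-\|\kappa\|\delta_0$. This signed measure acts on functions by
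\[
D_\kappa g(x)=\int\big(g(x+y)-g(x)\big)\,\kappa(dy).
\]
With products understood as convolutions, consider the probability measures
\[
\mu_s:=\mathcal L(U)\prod_{i=1}^n\big(\delta_0+(1-s)D_{\nu_i}\big)\exp(sD_{\nu_i}),\qquad0\le s\le1.
\]
The laws to be compared are $\mu_0$ and $\mu_1$. The derivative of the $i$-th factor in $s$ equals $(1-s)D_{\nu_i}^2\exp(sD_{\nu_i})$.

Fix $s\in(0,1)$ and a Borel function $f:\R^d\to[0,1]$, and put $\kappa_i:=(1-s)\nu_i$. Take independent vectors $U,\Pi_s,\chi_1,\dots,\chi_n$, where $\Pi_s$ is compound Poisson with L\'evy measure $s\nu$ and $\chi_i$ has law $\delta_0+D_{\kappa_i}$. Let
\[
W_i:=U+\Pi_s+\chi_1+\dots+\chi_i,\qquad g_i(x):=\E f(x+\chi_{i+1}+\dots+\chi_n).
\]
Then
\[
\frac{d}{ds}\int f\,d\mu_s=\frac1{1-s}\sum_{i=1}^n\E D_{\kappa_i}^2g_i(W_{i-1}).
\]

Let $\kappa_{ij}$ be the restriction of $\kappa_i$ to $A_j$, and put $\kappa_{ij}':=\frac12\kappa_{ij}+\sum_{l>j}\kappa_{il}$. Then $D_{\kappa_i}^2$ differs from $2\sum_jD_{\kappa_{ij}}D_{\kappa'_{ij}}$ only by terms involving jumps larger than $R$. The total variation norm of these terms is at most $8(1-s)^2q_0\P[|\beta_i|>R]$. For $q_j>0$ define
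\[
\varphi_{ij}:=\frac{D_{\kappa'_{ij}}g_i}{(1-s)q_j},\qquad T_j:=\sum_{i=1}^n\big|\E D_{\kappa_{ij}}\varphi_{ij}(W_{i-1})\big|.
\]
Note that $|\varphi_{ij}|\le1$. We obtain
\begin{equation}\label{deriv}
\Big|\frac d{ds}\int f\,d\mu_s\Big|\le8q_0+2\sum_jq_jT_j.
\end{equation}
In Steps 2 and 3 the index $j$ is fixed.

\emph{Step 2: the martingale.} We claim that
\begin{equation}\label{mart}
\sum_{i=1}^n\|\kappa_{ij}\|\,\E\varphi_{ij}(W_{i-1})^2\le\frac12.
\end{equation}
Both $\|\kappa_{ij}\|$ and $\|\kappa'_{ij}\|$ are at most $(1-s)q_j$, and $\kappa'_{ij}\le\kappa_i$. By the Cauchy--Schwarz inequality,
\[
\|\kappa_{ij}\|\,\varphi_{ij}(x)^2\le\int\big(g_i(x+y)-g_i(x)\big)^2\kappa_i(dy)\le2\operatorname{Var}g_i(x+\chi_i).
\]
For the last inequality, write the variance as half the mean squared difference of two independent copies and use $\P[\chi_i=0]\ge1/2$. Now $g_i(W_i)$, $i=0,\dots,n$, is a martingale with terminal value $f(W_n)$. So its expected conditional variances sum to at most $\operatorname{Var}f(W_n)\le1/4$. This gives~\eqref{mart}.

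\emph{Step 3: the entropy increments.} Write $\Pi_s=\Pi_s'+\Pi_s''$, where $\Pi_s'$ is the sum of the jumps lying in $A_j$. Put
\[
Z_i:=U+\Pi_s'+\sum_{l\le i}\chi_l\mathbf 1\{\chi_l\in A_j\}.
\]
Let $\mathcal G_i$ be the $\sigma$-field generated by $\Pi_s''$ and by $\chi_l\mathbf 1\{\chi_l\notin A_j\}$, $l\le i$. Then $W_i-Z_i$ is $\mathcal G_i$-measurable. The conditional density of $Z_i$ given $\mathcal G_i$ is one of finitely many bounded densities with finite second moments. Let $h_i$ be the expectation of its entropy, which is therefore finite.

Fix $i$ with $\kappa_{ij}\ne0$; for the other indices $h_i=h_{i-1}$ and the $i$-th term of $T_j$ vanishes. Let $m$ be the conditional density of $Z_{i-1}$ given $\mathcal G_{i-1}$, and let $m_*$ be its convolution with $\kappa_{ij}/\|\kappa_{ij}\|$. Put
\[
u:=\P[\chi_i\in A_j\cup\{0\}]\ge\tfrac12,\qquad k:=\|\kappa_{ij}\|/u\le2q_j,\qquad\bar m:=(1-k)m+km_*.
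\]
Given $\mathcal G_i$, the density of $Z_i$ is $\bar m$ if $\chi_i\in A_j\cup\{0\}$, and is $m$ otherwise. We have $h(m_*)\ge h(m)$ and
\[
h(\bar m)=(1-k)\big(h(m)+\mathcal K(m\,\|\,\bar m)\big)+k\big(h(m_*)+\mathcal K(m_*\,\|\,\bar m)\big).
\]
Consequently,
\begin{equation}\label{incr}
h_i-h_{i-1}=u\,\E[h(\bar m)-h(m)]\ge\|\kappa_{ij}\|\,\E\mathcal K(m_*\,\|\,\bar m).
\end{equation}
On the other hand, with $\varphi(x):=\varphi_{ij}(x+W_{i-1}-Z_{i-1})$,
\[
\E\big[D_{\kappa_{ij}}\varphi_{ij}(W_{i-1})\,\big|\,\mathcal G_{i-1}\big]=\|\kappa_{ij}\|\int\varphi\cdot(m_*-m).
\]

Take $\theta:=4+\frac12\log(d2^j)$. Then $\theta\e^\theta\le cb_j$, so~\eqref{small} gives $k\le\e^{-\theta}$ if $c_0$ is small enough. Apply Lemma~\ref{young}, take expectations and sum over $i$. By~\eqref{mart} and~\eqref{incr},
\[
T_j\le\frac2\theta(h_n-h_0)+\frac12\theta\e^\theta.
\]

\emph{Step 4: conclusion.} We have $h_0=h(Z_0)$ and $h_n\le h(Z_n)$. The covariance matrix of $Z_n$ is at most $\int_{A_j}yy^{\mathsf T}\nu(dy)+w^2I$. Lemma~\ref{entropy}, applied with $r=r_j$ to the restriction of $\nu$ to $A_j$, yields
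\[
h_n-h_0\le d\,\big(\tfrac12\log(1/s)+2^j+\log d+c\big).
\]
Since $\theta\ge c(1+j+\log d)$ and $b_j\ge d$, it follows that
\[
T_j\le cb_j\big(1+\log(1/s)\big).
\]
Substitute this into~\eqref{deriv} and integrate over $s\in(0,1)$.
\end{proof}

\section{Proof of Theorems~\ref{lower} and~\ref{criterion}}\label{seclower}

In our examples each summand takes a single nonzero value, and a typical sum determines which values were used. We show that any infinitely divisible law close to such a sum must use some value twice too often.

\subsection*{Reduction to the lattice}
Let $\D_d^\circ$ be the class of vectors $b+\Pi$, where $b\in\Z^d$ and $\Pi$ is compound Poisson with jumps in $\Z^d$.

\begin{lemma}\label{jumps}
Let $\eta\in\D_d$ have L\'evy measure $\nu$. Let $F,B$ be Borel sets such that $\P[\eta+y\in B]\ge0.9$ for all $y\in F$. Then
\[
\min\{\nu(F),1\}\le5\,\P[\eta\in B].
\]
\end{lemma}

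\begin{proof}
Choose a measure $\nu'\le\nu$ on $F$ with mass $\min\{\nu(F),1\}$. Write $\eta$ as the sum of a vector $\eta'$ and an independent compound Poisson vector with L\'evy measure $\nu'$. Then $\mathcal L(\eta')\le\e\,\mathcal L(\eta)$, so $\P[\eta'+y\in B]\ge1-\e/10$ for $y\in F$. Considering the event that there is exactly one jump, we get
\[
\P[\eta\in B]\ge\e^{-1}(1-\e/10)\|\nu'\|\ge\|\nu'\|/5.\qedhere
\]
\end{proof}

\begin{lemma}\label{round}
For any random vector $S\in\Z^d$,
\[
\inf_{\eta\in\D_d^\circ}\tv(S,\eta)\le100\inf_{\eta\in\D_d}\pi_{1/100}(S,\eta).
\]
\end{lemma}

\begin{proof}
Put $\lambda:=1/100$ and $\|x\|:=\dist(x,\Z^d)$. Let $\eta\in\D_d$ and $\gamma:=\pi_\lambda(S,\eta)$. We may assume that $\gamma\le1/100$. Since $\P[\|\eta\|\ge\lambda]\le\gamma$, Lemma~\ref{jumps} shows that the L\'evy measure of $\{\|y\|\ge2\lambda\}$ is at most $5\gamma$. Delete these jumps; this changes $\eta$ with probability at most $5\gamma$.

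Realize the result as the value at time $1$ of a L\'evy process $\Pi_t+W_t$, where $\Pi_t$ is the sum of the lattice points nearest to its jumps. Then $\Pi$ is a compound Poisson process on $\Z^d$. The process $W$ is a L\'evy process with jumps of norm less than $2\lambda$, and $\P[\|W_1\|\ge\lambda]\le6\gamma$.

Let $\widetilde W$ be the difference of two independent copies of $W$. For $t\le1$, conditioning on $W_1-W_t$ gives a point $x_t$ with $\P[\|W_t+x_t\|\ge\lambda]\le6\gamma$. Hence
\[
\P[\|\widetilde W_t\|\ge2\lambda]\le12\gamma\qquad\text{for all }t\le1.
\]
At its first exit from $\{|x|\le5\lambda\}$, the process $\widetilde W$ has norm between $5\lambda$ and $7\lambda$. By the strong Markov property,
\[
(1-12\gamma)\,\P\Big[\sup_{t\le1}|\widetilde W_t|>5\lambda\Big]\le\P[\|\widetilde W_1\|\ge2\lambda]\le12\gamma.
\]
Thus $\P[|W_1-x|>5\lambda]\le24\gamma$ for some $x$. With probability at least $1-30\gamma$, the vector $W_1$ is then at distance less than $\lambda$ from a lattice point $b$ with $|b-x|\le6\lambda$. There is only one such point. Therefore $\P[|\eta-b-\Pi_1|\ge\lambda]\le35\gamma$, and for every $B\subset\Z^d$,
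\[
\P[S\in B]\le\P[\eta\in B^\lambda]+\gamma\le\P[b+\Pi_1\in B]+36\gamma.\qedhere
\]
\end{proof}

\subsection*{The values of the summands}
Given $y_1,\dots,y_K\in\Z^d$, write $\sigma(z):=\sum_az_ay_a$ for $z\in\Z^K$. For $z\in\Z_+^K$ put $|z|_1:=\sum_az_a$. The first coordinate of $x\in\R^d$ is denoted by $x^{(1)}$. The next lemma is the standard power-sum construction of sets with distinct sums; compare~\cite{BC}.

\begin{lemma}\label{code}
Let $K$ be a prime, $1\le H<K$ an integer, and $T:=K^{2\lceil H/d\rceil}$. There exist $y_1,\dots,y_K\in\{0,\dots,2T-1\}^d$ such that for $z,z'\in\Z_+^K$:
\begin{enumerate}
\item[(i)] $\sigma(z)^{(1)}\ge T|z|_1$, and $\sigma(z)^{(1)}<T(|z|_1+1)$ if $|z|_1\le H$;
\item[(ii)] if $|z|_1\le H$ and $\sigma(z)=\sigma(z')$, then $z=z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the residues of $a,a^2,\dots,a^H$ modulo $K$ as digits in base $K^2$, placing at most $\lceil H/d\rceil$ digits in each coordinate. Then add $T$ to the first coordinate, and call the result $y_a$. No carries occur in a sum of at most $H$ of these vectors, which gives~(i).

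In~(ii), property~(i) implies $|z'|_1=|z|_1$. So $z$ and $z'$ describe multisets of the same size in the field $\Z/K\Z$, with the same power sums of orders $1,\dots,H$. Since $H<K$, Newton's identities show that these multisets coincide.
\end{proof}

\subsection*{Summands with distinct values}
Here it is enough to use that an infinitely divisible law is a convolution square.

\begin{lemma}\label{square}
Let $y_1,\dots,y_n\in\Z^d$ and $S=\sigma(\alpha)$, where $\alpha_1,\dots,\alpha_n$ are independent Bernoulli variables with means $p_i\le1/10$. Put $\Delta:=\sum_ip_i^2$ and assume that $\sum_ip_i^3\le\Delta^2$. Let $\mathcal F\subset\{0,1\}^n$ be closed under replacing ones by zeros, with $\P[\alpha\notin\mathcal F]\le10^{-3}$. Assume that
\begin{equation}\label{inj}
z\in\mathcal F+\mathcal F+\mathcal F+\mathcal F,\quad z'\in\{0,\dots,4\}^n,\quad\sigma(z)=\sigma(z')\quad\Longrightarrow\quad z=z'.
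\end{equation}
Then $\tv(S,\eta)\ge c\min\{1,\Delta\}$ for all $\eta\in\D_d^\circ$.
\end{lemma}

\begin{proof}
Write $\eta=X+X'$ with $X,X'$ discrete, independent and identically distributed. We may assume that $\gamma:=\tv(S,\eta)\le10^{-3}$. Couple $\alpha$ with $(X,X')$ so that the event
\[
E_0:=\{X+X'=\sigma(\alpha),\ \alpha\in\mathcal F\}
\]
has probability at least $0.998$. Let $G$ be the set of values $x$ with $\P[E_0\,|\,X=x]\ge0.9$. Then $\P[X\notin G]\le0.02$, and $E_1:=E_0\cap\{X,X'\in G\}$ has probability at least $0.95$. Call $x$ and $x'$ \emph{neighbors} if $x+x'\in\sigma(\mathcal F)$.

Let $x\in G$. Then $X'$ is a neighbor of $x$ with probability at least $0.9$. So $x$ has two neighbors $x',x''$ which are also neighbors of each other. From
\[
2x=(x+x')+(x+x'')-(x'+x'')
\]
we get $2x=\sigma(v(x))$ with $v(x)\in\mathcal F+\mathcal F-\mathcal F\subset\{-1,0,1,2\}^n$. By~\eqref{inj}, the vector $v(x)$ is unique, and
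\[
v(x)+v(x')=2z\qquad\text{if }x,x'\in G,\quad x+x'=\sigma(z),\quad z\in\mathcal F.
\]

Any two points of $G$ have a common neighbor in $G$. Hence each coordinate $v_i$ has constant parity on $G$. Suppose that some $v_i$ is odd. Then $v_i(X)=-v_i(X')\in\{-1,1\}$ on the event $E_1\cap\{\alpha_i=0\}$, whose probability exceeds $1/2$. This is impossible for independent copies. So on $G$ we have
\[
u(x):=v(x)/2\in\{0,1\}^n,\qquad x=\sigma(u(x)).
\]
Moreover, $u(x)\in\mathcal F$ because $x$ has a neighbor in $G$, and $u(X)+u(X')=\alpha$ on $E_1$.

Let $Y:=\langle u(X),u(X')\rangle$ if $X,X'\in G$, and $Y:=0$ otherwise. If $Y>0$, then by~\eqref{inj} the vector $X+X'$ is not a possible value of $S$. Thus $\P[Y>0]\le\gamma$. We bound this probability from below by the second moment method. Put
\[
t_i:=\P[X\in G,\ u_i(X)=1],\qquad t_{ik}:=\P[X\in G,\ u_i(X)=u_k(X)=1].
\]
Since $\P[E_1\,|\,X=x]\ge1/2$ on $G$, we have $t_{ik}\le2p_ip_k$ for $i\ne k$. So
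\[
\E Y(Y-1)=\sum_{i\ne k}t_{ik}^2\le4\Delta^2.
\]
The variable $\sum_ip_i\alpha_i$ has mean $\Delta$ and second moment at most $2\Delta^2$. Hence
\[
2\sum_ip_it_i\ge\E\Big[\sum_ip_i\alpha_i;\ E_1\Big]\ge\Delta-\Delta\sqrt{0.1}\ge\Delta/2.
\]
By the Cauchy--Schwarz inequality, $\E Y=\sum_it_i^2\ge\Delta/16$. Therefore
\[
\gamma\ge\frac{(\E Y)^2}{\E Y+4\Delta^2}\ge\frac\Delta{16+1024\Delta}.\qedhere
\]
\end{proof}

\subsection*{Summands with repeated values}
When $p$ is very small, we let many summands share the same value. Then $S$ can also use a value twice, and a finer argument is needed. We use Le Cam's concentration inequality (see~\cite{LC65,AZ}): if $\xi\in\R^1$ is infinitely divisible with L\'evy measure $\nu$, then for all $x$ and $l>0$,
\begin{equation}\label{lecam}
\P[x\le\xi\le x+l]\le c\Big(\int\min\{y^2/l^2,1\}\,\nu(dy)\Big)^{-1/2}.
\end{equation}

\begin{lemma}\label{panjer}
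There are absolute integers $c_*\ge8$ and $N_0$ with the following property. Let $N\ge N_0$ be an integer and $K\ge N^4$ a prime. Take $y_1,\dots,y_K$ from Lemma~$\ref{code}$ with $H=c_*N$. Let $S=\sigma(\alpha)$, where $\alpha_1,\dots,\alpha_K$ are independent binomial variables with parameters $(m,p)$, and $mp=N/K$. Then $\tv(S,\eta)\ge Np/144$ for all $\eta\in\D_d^\circ$.
\end{lemma}

\begin{proof}
Put $\varrho:=mp\le N^{-3}$, $\Delta:=Np\le N^{-2}$ and $\gamma:=\tv(S,\eta)$. We may assume that $\gamma\le\Delta$. Let $b$ and $\nu$ be the shift and the L\'evy measure of $\eta$. The variable $|\alpha|_1$ has mean $N$ and variance at most $N$, so $\P[|\alpha|_1>2N]\le1/N$.

\emph{Step 1: the possible jumps.} Call $y\in\Z^d$ \emph{large} if $y^{(1)}>3NT$. Call it \emph{regular} if it is not large and lies in $\sigma(\Z_+^K)$, and \emph{irregular} in the remaining case. Lemma~\ref{jumps} with $B=\{x^{(1)}>3NT\}$ shows that the large jumps have $\nu$-measure at most $5(1/N+\gamma)\le10/N$.

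Let $y$ be irregular. Suppose that $S+y=\sigma(z)$ with $z\in\Z_+^K$, and that $|\alpha|_1\le2N$. Then $|z|_1\le5N$. By Lemma~\ref{code}(ii), the vector $z-\alpha$ is determined by $y$. It has a negative coordinate, with an index $a$ depending only on $y$, and so $\alpha_a\ge1$. Thus
\[
\P[S+y\in\sigma(\Z_+^K)]\le1/N+\varrho.
\]
Apply Lemma~\ref{jumps} with $B$ equal to the complement of $\sigma(\Z_+^K)$. It shows that the irregular jumps have $\nu$-measure at most $5\gamma$.

We delete the irregular jumps, so that from now on $\tv(S,\eta)\le6\gamma$. A regular jump equals $\sigma(v)$ for a unique $v\in\Z_+^K$, and $1\le|v|_1\le3N$; we write $\nu(v)$ for its mass. Then $\eta$ is the sum of $b+\sigma(Z)$ and of the large jumps, where $Z\in\Z_+^K$ is compound Poisson with L\'evy measure $\nu(v)$. For large $N$,
\begin{equation}\label{close}
\tv(S,\,b+\sigma(Z))\le11/N.
\end{equation}

\emph{Step 2: the shift vanishes.} By~\eqref{close} and Chebyshev's inequality, $\sigma(Z)^{(1)}$ lies in an interval of length $21T\sqrt N$ with probability at least $1/2$. So~\eqref{lecam} gives $\sum_v\nu(v)\min\{|v|_1^2/N,1\}\le c$. Since $|v|_1\le3N\min\{|v|_1^2/N,1\}$, we obtain
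\begin{equation}\label{mean}
\E|Z|_1=\sum_v|v|_1\,\nu(v)\le c_1N
\end{equation}
with an absolute integer $c_1$ which does not depend on $c_*$. We set $c_*:=10c_1+8$.

For each index $a$, by~\eqref{close} and~\eqref{mean}, the following holds with probability at least $0.8$: $|Z|_1\le10c_1N$, and $b+\sigma(Z)=\sigma(z)$ for some $z\in\Z_+^K$ with $|z|_1\le2N$ and $z_a=0$. By Lemma~\ref{code}(ii), on all these events $Z-z$ equals one and the same nonrandom vector $v^*$. Hence $\P[Z_a=v_a^*]\ge0.8$.

A compound Poisson variable with positive jumps takes any given nonzero value with probability at most $1/\e$. Indeed, given the sequence of jump sizes, at most one positive number of jumps produces that value. Therefore $v^*=0$, and $b=-\sigma(v^*)=0$.

For $z\in\Z_+^K$ with $|z|_1\le2N+1$, put $P(z):=\P[\eta=\sigma(z)]$. This event excludes large jumps, so $P(z)$ is a constant multiple of $\P[Z=z]$. Hence $P$ satisfies Panjer's recursion~\cite{Pa}:
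\begin{equation}\label{rec}
z_aP(z)=\sum_{v\le z}v_a\,\nu(v)\,P(z-v).
\end{equation}
Also, for any function $f$ with values in $[0,1]$ which vanishes for $|z|_1>2N+1$,
\begin{equation}\label{test}
\Big|\sum_zf(z)P(z)-\E f(\alpha)\Big|\le6\gamma.
\end{equation}

\emph{Step 3: the single jumps.} Put
\[
\omega_j:=\sum_{|v|_1=j}\nu(v),\qquad P_k:=\sum_{|z|_1=k}P(z),\qquad u_k:=\e^{-N}N^k/k!,
\]
with $P_k=u_k=0$ for $k<0$. Summing~\eqref{rec} gives $kP_k=\sum_jj\omega_jP_{k-j}$. The law of $|\alpha|_1$ is within $Kmp^2=\Delta$ of the Poisson law in total variation. So $|P_k-u_k|\le7\Delta$ for $k\le2N+1$.

Now use~\eqref{mean}, the identity $ku_k=Nu_{k-1}$ and the bounds $u_N,u_{N+1}\ge c/\sqrt N$. For $k=N+1$ and $k=N+2$ we get
\[
\Big|N-\omega_1-\sum_{j\ge2}j\omega_j\,r_j(k)\Big|\le cN^{3/2}\Delta,\qquad r_j(k):=\frac{u_{k-j}}{u_{k-1}}.
\]
For $j\ge2$ we have $r_j(N+2)\ge(1+1/N)\,r_j(N+1)$. Subtracting the two relations therefore gives $\sum_{j\ge2}j\omega_jr_j(N+1)\le cN^{5/2}\Delta$. Hence
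\[
\omega_1\ge N-cN^{5/2}\Delta.
\]

Let $\mathbf 1_a$ be the $a$-th basis vector of $\Z^K$, and put $\nu_a:=\nu(\mathbf 1_a)$. By~\eqref{rec},
\begin{equation}\label{add}
(z_a+1)P(z+\mathbf 1_a)\ge\nu_aP(z),\qquad|z|_1\le2N.
\end{equation}
Let $A:=\{a:\nu_a>4\varrho\}$. Sum~\eqref{add} over all such $z$ and over $a\in A$. By~\eqref{test},
\[
\frac12\sum_{a\in A}\nu_a\le\varrho\cdot\#A+18N\gamma\le\frac14\sum_{a\in A}\nu_a+18N\Delta.
\]
So the numbers $\nu_a':=\nu_a\mathbf 1\{a\notin A\}\le4\varrho$ satisfy
\begin{equation}\label{rates}
\frac1K\sum_a\nu'_a\ge\varrho-\frac{cN^{5/2}\Delta}K\ge\varrho-\frac{cp}{\sqrt N}.
\end{equation}

\emph{Step 4: counting repetitions.} Let
\[
\mathcal F:=\{z\in\{0,1\}^K:|z|_1\le2N\},\qquad\mathcal F_2:=\{z+\mathbf 1_a:z\in\mathcal F,\ z_a=1\}.
\]
Each element of $\mathcal F_2$ arises from exactly one pair $(z,a)$. Put $N':=\E[|\alpha|_1;\ \alpha\in\mathcal F]$. Since $\P[\max_a\alpha_a\ge2]\le K\varrho^2\le N^{-2}$, we have $N'\ge N/4$.

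On $\mathcal F$ we have $\sum_a\nu_a'z_a\le8N\varrho\le1$. By~\eqref{add}, \eqref{test} and the exchangeability of the $\alpha_a$,
\[
2\sum_{z\in\mathcal F_2}P(z)\ge\sum_{z\in\mathcal F}P(z)\sum_a\nu_a'z_a\ge\frac{N'}K\sum_a\nu_a'-6\gamma.
\]
For the binomial variables, on the other hand,
\[
2\,\P[\alpha\in\mathcal F_2]=\frac{(m-1)p}{1-p}\,N'\le\big(\varrho-p(1-\varrho)\big)N'.
\]
By~\eqref{test}, the left-hand sides of the last two displays differ by at most $12\gamma$. In view of~\eqref{rates}, for large $N$ we conclude that $18\gamma\ge pN'/2\ge\Delta/8$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{lower}$]
We may assume that $p\le1/10$. Put
\[
N:=\lfloor d\Lambda(M)/(20c_*)\rfloor.
\]
If $M_d$ is large enough, then $N\ge\max\{N_0,10^3\}$ and $\log(4N^4)\le5\log\log M$. For $H\le c_*N$ and $K\le4N^4$, the vectors of Lemma~\ref{code} then satisfy
\[
\log|y_a|\le\log(2\sqrt d)+\big(\Lambda(M)/10+2\big)\cdot5\log\log M\le\log M.
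\]
Choose a prime $K_0\in[N^4,2N^4]$ and consider two cases.

If $p\le N/K_0$, put $m:=\lceil N/(K_0p)\rceil$ and $p':=N/(K_0m)\in[p/2,p]$. For each $a\le K_0$, take $m$ summands equal to $y_a$ with probability $p'$ and to $0$ otherwise. Apply Lemma~\ref{panjer}.

If $p>N/K_0$, choose a prime $K\in[N/p,2N/p]$, so that $10N\le K\le4N^4$. Use Lemma~\ref{code} with $H=8N$. For each $a\le K$, take one summand equal to $y_a$ with probability $N/K\in[p/2,p]$ and to $0$ otherwise. Apply Lemma~\ref{square} with $\mathcal F=\{z\in\{0,1\}^K:|z|_1\le2N\}$.

In both cases $\tv(S,\eta)\ge c\min\{1,Np\}$ for all $\eta\in\D_d^\circ$. Lemma~\ref{round} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{criterion}$]
Let $\E\Lambda(\zeta)<\infty$ and $t\le1$. Apply~\eqref{main2} with $t\zeta$ in place of $\zeta$, $\lambda=t^{1/3}$ and $\tau=t^{2/3}$. This gives
\[
\psi_d(t)\le t^{1/3}+c\,d\,\E[\Lambda(\zeta);\ \zeta>t^{-1/3}]+c_d\exp(-\varepsilon_dt^{-1/3}),
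\]
which tends to zero as $t\to0$.

Now let $\E\Lambda(\zeta)=\infty$. The same holds for $t\zeta$, so we may take $t=1$. We construct integer summands and place them on the first coordinate axis. Let $c_2$ be a large absolute constant, and put
\[
N_j:=\lfloor2^j/j\rfloor,\qquad q_j:=\tfrac1{10}\P[\zeta>\exp(c_22^j)],\qquad j\ge1.
\]
Then $\sum_jN_jq_j=\infty$. The series still diverges after the terms with $q_j<4^{-j}$ are removed. So there is a finite set $\mathcal J$ of indices with $q_j\ge4^{-j}$ such that
\[
\sum_{j\in\mathcal J}N_jq_j\ge2,\qquad\sum_{j\in\mathcal J}1/N_j\le10^{-3}.
\]

For $j\in\mathcal J$, choose a prime $K_j\in[N_j/q_j,2N_j/q_j]$. Then $10N_j\le K_j\le2\cdot8^j$. Apply Lemma~\ref{code} in dimension one with $K=K_j$ and $H=8N_j$. The corresponding number $T_j$ satisfies $\log(8K_jT_j)\le c2^j$, with $c$ independent of $c_2$. Multiply the resulting $K_j$ integers by
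\[
\prod_{l\in\mathcal J,\ l<j}8K_lT_l,
\]
and call them the $j$-th block. If $c_2$ is large enough, they do not exceed $\exp(c_22^j)$.

To each integer of the $j$-th block assign one summand, equal to this integer with probability $N_j/K_j\in[q_j/2,q_j]$ and to $0$ otherwise. Then $\P[|\xi_i|>r]\le\P[\zeta>r]$ for all $r\ge0$.

Let $\mathcal F$ consist of the zero--one vectors with at most $2N_j$ ones in the $j$-th block for every $j$. By Chebyshev's inequality, $\P[\alpha\notin\mathcal F]\le10^{-3}$. A linear combination of our integers with coefficients in $\{0,\dots,4\}$ determines the contribution of each block, since no carries between blocks occur. Hence~\eqref{inj} follows from Lemma~\ref{code}(ii). Finally,
\[
\Delta=\sum_{j\in\mathcal J}\frac{N_j^2}{K_j}\ge1,\qquad\sum_ip_i^3=\sum_{j\in\mathcal J}\frac{N_j^3}{K_j^2}\le\Delta^2.
\]
By Lemmas~\ref{square} and~\ref{round}, we have $\pi_{1/100}(S,\eta)\ge c$, and therefore $\pi(S,\eta)\ge c$, for all $\eta\in\D_d$.
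\end{proof}

\end{document}
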